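# Dynamic Pricing and Demand Learning with a Shared Budget of Price Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who must learn which of finitely many demand functions holds, and may change price $m$ times in $n$ periods, has regret $\Theta(\log^{(m)} n)$. We ask what happens when the limit applies to a whole catalog, so that $N$ independent products draw on one budget of $M$ price changes. We determine the minimum Bayesian regret up to a constant factor, uniformly in $n$, $N$ and $M$. When $M=mN$, the total regret is $\Theta(N+\log^{(m)} n)$, against $\Theta(N\log^{(m)} n)$ under individual quotas. The catalog thus pays the iterated logarithm only once, although no product carries information about another. The number of logarithms depends on timing. For fixed $N\le M$, it is $\lfloor M/N\rfloor$ if the products are launched together, and $M-N+1$ if launches are a sufficiently large multiple of $\log n$ periods apart. In a binary model we also find the leading constant.

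## 1 Introduction

Retailers learn demand by trying prices, but few can try them often. Simchi-Levi, Wang and Weinstein (2014) measured the cost of this restriction for one product with finitely many possible demand functions. With $n$ customers and $m$ price changes, the optimal regret is of order $\log^{(m)} n$, the $m$-fold iterated logarithm. No fixed number of changes recovers the bounded regret that Harrison et al. (2012) obtain without a restriction.

A retailer, however, sells many products, and the reasons for limiting price changes often concern the firm as a whole. One team approves and posts the changes, and customers form one opinion of how stable the store's prices are. It is therefore natural to limit the total number of changes. The seller can divide this total into quotas in advance or keep it in a pool. What is the pool worth?

We study $N$ independent products, so that any gain comes from sharing the budget and none from sharing data. The limit of $M$ changes must hold on every sample path. We obtain three results.

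First, we give a formula for the order of the minimum regret that holds for all $n$, $N$ and $M$. With an average of $m\ge1$ changes per product, pooling reduces total regret from $\Theta(N\log^{(m)}n)$ to $\Theta(N+\log^{(m)}n)$. A catalog of $\log^{(m)}n$ products already has bounded regret per product. A catalog of order $\log n$ can achieve this with fewer changes than products.

Second, we find the leading constant in a model with two hypotheses and a prescribed launch price. In the symmetric case, the leading term for any fixed number of products is less than twice that for one product.

Third, we show that launch times determine how many changes each logarithm costs. For a fixed catalog launched at once, each additional logarithm costs $N$ changes, just as under quotas. If launches are $C\log n$ periods apart, each additional logarithm costs one change, even though the sales windows overlap almost entirely.

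One event explains these results. After $t$ periods, the data can be misleading about all $N$ products at once. The seller must insure against this, so changes are held back in blocks of $N$. But the event has probability $e^{-\Theta(Nt)}$, so a block can be released $N$ times sooner than a single product could release one change. With staggered launches, only one product at a time is in serious doubt, and the same spare changes insure each product in turn.

We discuss earlier work in §2 and state the model in §3. Simultaneous launches are treated in §4 and staggered launches in §5. An example is evaluated in §6. Proofs not given in the text are in the appendix.

## 2 Related Literature

The closest work concerns one product. Simchi-Levi, Wang and Weinstein (2014) prove the $O(\log^{(m)}n)$ bound, and Cheung and Simchi-Levi (2014) prove the matching lower bound. The journal article by Cheung et al. (2017) treats worst-case regret and reports a field study. Our policies use their idea of phases with exponentially growing lengths. Our Lemma 1 adapts the idea behind their lower bound, that a short history cannot make any hypothesis very unlikely. Applied to each product separately, their results give $O(N\log^{(m)}n)$.

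Limited price changes have since been studied with censored demand (Chen et al. 2020), with nonparametric demand (Perakis and Singhvi 2024), and in bandit problems (Simchi-Levi and Xu 2023). Simchi-Levi, Xu and Zhao (2019) allow many products, but count a change of the whole price vector as one switch, so products do not compete for changes. Chen et al. (2016) adjust few prices in a network with known demand. Bastani et al. (2022) obtain gains across products by learning a common prior, whereas our priors are known. We are not aware of earlier regret bounds for independent learning problems that share a hard budget of changes.

Two other ideas enter the analysis. One is risk pooling, as in the inventory model of Eppen (1979). The other comes from sequential multiple testing, where Song and Fellouris (2019) determine how much sooner one can stop if a given number of mistakes is tolerated. Theorem 2 adapts their Sum-Intersection rule and their change-of-measure argument. Here the tolerated number is not given in advance: it is the number of price changes that the decision leaves unspent.

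## 3 Problem Formulation and Assumptions

There are $N$ products with unlimited inventory. In each period $t=1,\dots,n$, each product receives one customer. Product $a$ has a price set $\mathcal P_a$ and $k_a\ge2$ possible demand functions $\varphi_{a,i}$. The true indices $\theta_a$ are independent, with known priors $q_a$. Given $\theta$ and the past, customers act independently, and the customer of product $a$ buys with probability $\varphi_{a,\theta_a}(p_{a,t})$.

The seller observes all purchase decisions. Each pair $(a,t)$ with $p_{a,t}\ne p_{a,t-1}$ uses one price change, and launch prices are free. At most $M$ changes may be used on any sample path.

Let $p^*_{a,i}$ be an optimal price under hypothesis $i$. The loss from offering $p$ instead is
$$g_{a,i}(p)=p^*_{a,i}\varphi_{a,i}(p^*_{a,i})-p\,\varphi_{a,i}(p).$$
We assume that for some $\gamma\in(0,1/2]$, all products satisfy the following conditions.

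- **(A1)** $q_a^i\ge\gamma$ and $\gamma\le\varphi_{a,i}(p)\le1-\gamma$ for all $i$ and $p$.
- **(A2)** All losses are at most $1$. For each $p$, at most one $i$ has $g_{a,i}(p)<\gamma$.
- **(A3)** Optimal prices are discriminative: $|\varphi_{a,i}(p^*_{a,l})-\varphi_{a,j}(p^*_{a,l})|\ge\gamma$ for all $l$ and all $i\neq j$.

For example, take identical products with a positive prior, a compact price set, and continuous demands in $(0,1)$. After a change of currency, the conditions hold if the optimal prices are discriminative and no price is optimal under two hypotheses.

Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma$. We write $F\asymp G$ for $cG\le F\le CG$.

### 3.1 Bayesian Regret of Policies

The regret of a policy $\pi$ is
$$\Delta^\pi=\mathbb E\sum_{a=1}^N\sum_{t=1}^n g_{a,\theta_a}(p_{a,t}),$$
and $\Delta_n^*(N,M)$ is its infimum over feasible policies. A randomized policy is a mixture of deterministic ones, so lower bounds need only be proved for deterministic policies.

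Label the most probable hypothesis of each product $1$, and let
$$W=\#\{a:\theta_a\ne1\}.$$
This is a sum of independent Bernoulli variables with means in $[\gamma,1-\gamma]$. A product is *mispriced* in a period if its loss is at least $\gamma$, and $D_t$ denotes the number of products mispriced in period $t$. By (A2), $D_1$ stochastically dominates $W$. In particular,
$$\Delta^\pi\ge\gamma^2N. \tag{1}$$

We use the truncated logarithms $L_0=n$ and $L_{s+1}=\max\{1,\log L_s\}$. Let $s^*$ be the first $s\ge1$ with $L_s=1$. We always have $L_{s-1}\le e^{L_s}$, and $L_{s-1}\ge2L_s$ whenever $L_s>1$. Hence
$$\sum_{s=1}^{s^*}e^{-L_s}\le2,\qquad \sum_{s=j}^{s^*}L_s\le3L_j. \tag{2}$$

Suppose one of the optimal prices is held for $t$ periods. The *estimate* from those periods is the hypothesis whose purchase probability is closest to the observed frequency. By (A3) and Hoeffding's inequality, conditionally on $\theta$ and the earlier history,
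$$\mathbb P(\text{the estimate is wrong})\le2e^{-\gamma^2t/2}. \tag{3}$$
Put $\lambda=\gamma^2/8$ and $A=12/\lambda$. For $t=\lceil AL_s\rceil$, the bound in (3) is at most $e^{-2L_s}$.

## 4 Basic Model: Simultaneous Launches

Write $M=mN+r$ with $0\le r<N$, and define
$$u=\begin{cases}L_m/N,&m\ge1,\\ n,&m=0,\end{cases}\qquad f=\mathbb E(W-r)^+,\qquad x=(r-\mathbb EW)^+,\qquad v=\min\Big\{u,\frac N{1+x}\Big\}.$$
The analysis will show that $r$ changes can be spent early, while each further product that needs a change costs about $u$.

### 4.1 Effectiveness of a Shared Budget

We first show that every good policy keeps a reserve, whatever the data say.

**Lemma 1.** *There is a constant $K=K(\gamma)\ge1$ with the following property. Let a deterministic policy have regret $R$, and let $s\ge1$. If on some history fewer than $sN$ changes remain once the prices of period $t\le n$ are posted, then*
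$$L_s\le KNt+\log(1+R).$$

So $sN$ changes must be held until a time of order $L_s/N$. Releasing them on that calendar alone would be unsafe. If nearly a whole block is spent at once, a few mistakes exhaust the rest. The following policy therefore also considers how many changes would be left.

**Heuristic $h$:** The parameters are an integer $t_0$ and a starting index $\sigma$. Launch each product $a$ at $p^*_{a,1}$. Keep $r$ changes *loose*, and seal the others in $m$ blocks of $N$, to be opened in the order $m,\dots,1$.

Review $i=0,1,\dots$ takes place after period $t_i=2^it_0$. It estimates every $\theta_a$ from the periods since the previous review, or since launch if $i=0$. A product is *pending* if its price differs from the optimal price for its estimate. At each review $i\ge\sigma$:

1. Spend loose changes to reprice as many pending products as possible. Let $Q$ be the number still pending.
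2. If $Q\ge1$, a sealed block remains, and the next such block $s$ satisfies
$$t_i\,(N+1-Q)\ge A\,(L_s+N), \tag{4}$$
make its changes loose and reprice the $Q$ products. Otherwise these products *wait*.

**Lemma 2.** *If $m\le s^*$, one can choose $t_0$, and choose $\sigma$ from the data at review $0$, so that*
$$\Delta^h\le C\big(uf+N\log(2+v)\big).$$

Our main result is that this bound is optimal for every horizon, catalog and budget.

**Theorem 1.** *For all $n\ge1$, $N\ge1$ and $M\ge0$,*
$$\Delta_n^*(N,M)\asymp u\,\mathbb E(W-r)^++N\log\Big(2+\min\Big\{u,\frac{N}{1+(r-\mathbb EW)^+}\Big\}\Big). \tag{5}$$

*Proof.* If $m>s^*$, discarding $m-s^*$ blocks does not alter the right side. The upper bound therefore follows from Lemma 2.

For the lower bound, take a deterministic policy with regret $R$. The right side of (5) is at most $N(1+2u)$. By (1), we may assume that $u\ge4K$. When $m\ge1$, we may also assume that $R<Nu/2=L_m/2$.

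Let $\tau=\lfloor u/(2K)\rfloor$. On every history, at most $r$ changes are used through period $\tau$. This follows from Lemma 1 if $m\ge1$, and from the budget itself if $m=0$. Hence $D_t\ge(D_1-r)^+$ for $t\le\tau$, and
$$R\ge\gamma\tau f\ge c\,uf.$$

It remains to prove $R\ge cN\log(2+v)$. By (1), we may take $v$ larger than any given constant. Let
$$T=\Big\lfloor\frac{\log v}{2\log(1/\gamma)}\Big\rfloor,$$
so that $1\le T\le\tau/2$ and $\gamma^T\ge v^{-1/2}$. If $\mathbb ED_t\ge\gamma N/2$ for all $t\le T$, then $R\ge\gamma^2NT/2$ and we are done. Otherwise fix $t\le T$ with $\mathbb ED_t<\gamma N/2$.

Let $V$ count the products that have changed price by period $t$, and let $V'$ count those among them that are mispriced in period $t$. Checking each product separately gives
$$V+D_t\ge D_1+V'. \tag{6}$$
In particular $\mathbb EV\ge\gamma N/2$. Given the first $t-1$ periods, the posterior factors over products. By (A1), it gives each hypothesis of each product probability at least $\gamma^t\ge v^{-1/2}$. Therefore $\mathbb EV'\ge\gamma Nv^{-1/2}/2$.

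At most $r-V$ further changes occur through period $\tau$. For $t\le t'\le\tau$, inequality (6) thus gives $D_{t'}\ge D_1-r+V'$. Since $x\le N/v$ and $v$ is large,
$$\mathbb ED_{t'}\ge\gamma Nv^{-1/2}/2-x\ge\gamma Nv^{-1/2}/4.$$
There are at least $\tau/2\ge cv$ such periods. So $R\ge cN\sqrt v\ge cN\log(2+v)$. □

The first term of (5) is the cost of products that wait for the reserve. The second is the cost of learning enough to avoid wasting the loose changes. Either term can dominate. For example, if $r=\lfloor\mathbb EW\rfloor$ and $u\asymp N^{1/4}$, the first is $O(N^{3/4})$ and the regret is of order $N\log N$.

**Corollary 1.**

1. *For $m\ge1$, we have $\Delta_n^*(N,mN)\asymp N+L_m$. If the $mN$ changes must be divided into quotas in advance, the minimum regret is of order $NL_m$.*
2. *For fixed $N$, we have $\Delta_n^*(N,M)=\Theta(L_{\lfloor M/N\rfloor})$, with constants depending on $N$.*

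Theorem 1 also tells us how large a catalog must be for the regret per product to stay bounded. Let $\mathrm{kl}(\cdot,\cdot)$ denote the Bernoulli relative entropy.

**Corollary 2.** *Suppose $\mathbb P(\theta_a\ne1)=\rho$ for all $a$. Let $M=\lfloor(m+\alpha)N\rfloor$ for a fixed integer $m\ge0$ and a fixed $\alpha\in[0,1)$, and let $N$ depend on $n$ as $n\to\infty$.*

1. *If $\alpha\le\rho$ and $m\ge1$, then $\Delta_n^*/N$ stays bounded if and only if $L_m=O(N)$.*
2. *If $\alpha>\rho$, then $\Delta_n^*/N$ stays bounded when $N\ge L_{m+1}/\mathrm{kl}(\alpha,\rho)$. It tends to infinity when $N\le(1-\epsilon)L_{m+1}/\mathrm{kl}(\alpha,\rho)$ for a fixed $\epsilon>0$.*

The required catalog size thus gains a logarithm each time the budget per product passes $1+\rho,\ 2+\rho,\dots$. For a single product, the steps are at the integers.

### 4.2 The Leading Constant

Consider identical products with two hypotheses, where hypothesis $2$ has prior probability $\rho\le1/2$. In this subsection all products must be launched at $p_1^*$. Put
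$$g=g_2(p_1^*),\qquad I=\mathrm{kl}\big(\varphi_1(p_1^*),\varphi_2(p_1^*)\big),\qquad J=\mathrm{kl}\big(\varphi_2(p_1^*),\varphi_1(p_1^*)\big).$$

**Theorem 2.** *Suppose $I\le J$. For fixed $N\ge1$ and $m\ge1$, the minimum regret with this launch price satisfies*
$$\lim_{n\to\infty}\frac{\Delta_n^*(N,mN)}{\log^{(m)}n}=g\;\mathbb E\,\frac{W}{(N-W)I+J}.$$
*When $I=J$, the limit equals $(g/I)(\rho+\rho^2+\dots+\rho^N)$.*

In the symmetric case, each product adds $\rho g/I$ to the constant under quotas. With a pool, the $i$-th product adds only $\rho^ig/I$.

## 5 Extended Model: Staggered Launches

### 5.1 Additional Assumptions for the Extended Model

Now let product $a$ be on sale in periods $(a-1)\delta+1,\dots,(a-1)\delta+n$, for an integer gap $\delta$. Its launch price may depend on earlier observations. Write $\Delta_n^*(N,M,\delta)$ for the minimum total regret over these windows.

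Inequality (1) still holds, because a product's launch price is independent of its hypothesis. Lemma 1 holds for $(N-1)\delta<t\le n$. Its proof needs only that all products are on sale from $t$ to $n$, and that each period has at most $N$ customers.

### 5.2 Effectiveness of a Shared Budget

Fix $j\ge1$ and suppose $M\ge jN$. The next policy sets aside $j$ changes for each product and passes the surplus from one launch to the next.

**Heuristic $h'$:** Set $d_1=M-j(N-1)$. Launch product $a$ at $p^*_{a,1}$. While it is on sale, run phases $s=\min\{d_a,s^*\},\dots,1$, of lengths $\lceil AL_s\rceil$. After each phase, post the optimal price for the estimate from that phase. Call the phases with $s\ge j$ *early*. If the early phases result in $b_a$ price changes, set $d_{a+1}=d_a+1-b_a$.

By (2), the early phases last at most $C_0L_j$ periods, where $C_0=3(A+1)$. So $d_{a+1}$ is known in time if $\delta\ge C_0L_j$.

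**Theorem 3.** *Let $j\ge1$, $M\ge jN$ and $\delta\ge C_0L_j$. If $j\ge2$, suppose also that $\delta\le L_{j-1}/L_j^2$. Then*
$$\Delta_n^*(N,M,\delta)\asymp N+L_{M-j(N-1)}.$$
*In particular, if $M\ge N$ and $\delta\ge C_0L_1$, the minimum regret is of order $N+L_{M-N+1}$.*

For example, ten products with twelve changes have regret $\Theta(\log n)$ if launched together. They have regret $\Theta(\log\log\log n)$ if launched $\lceil C_0\log n\rceil$ periods apart.

The case $j=2$ shows that this gap cannot be shortened much. When $M\ge2N$, a gap of $\lfloor\log n/(\log\log n)^2\rfloor$ yields $N-1$ fewer logarithms.

## 6 Numerical Illustration

Take $\mathcal P=[1,1.5]$, $\varphi_1(p)=0.8-0.4p$, $\varphi_2(p)=0.9-0.3p$ and $\rho=1/2$. Then $p_1^*=1$, $g=0.075$ and $I=J=0.2\log1.5$. Theorem 2 gives the following coefficients of $\log^{(m)}n$.

| Number of products | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
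| Quotas of $m$ changes each | 0.462 | 0.925 | 2.312 | 4.624 | 46.243 |
| Pool of $mN$ changes | 0.462 | 0.694 | 0.896 | 0.924 | 0.925 |

These are limits for fixed $N$. At a finite horizon, the term of order $N$ in Corollary 1 also matters.

In the same example, Corollary 2 puts the threshold for bounded regret per product at about $7.6\log n$ products when there are $0.75$ changes per product. With $1.75$ changes per product, it is about $7.6\log\log n$.

## 7 Conclusion

We determined the order of the minimum regret when independent products, launched together, share a budget of price changes. Pooling makes the iterated logarithm a cost paid once for the catalog. Staggering the launches then allows a single extra change to add a logarithm for all products.

Three questions remain open. The leading constant is known only in the setting of §4.2. Theorem 3 does not cover every pair of gap and budget. Finally, our analysis uses independence, and correlated products would share information as well as risk.

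## Appendix

*Proof of Lemma 1.* Let $\Phi(t)=t+\lfloor R\gamma^{-Nt-1}\rfloor$. Suppose $\Phi(t)\le n$. We claim that every history of the first $t-1$ periods has a continuation in which all $N$ products change price during periods $t+1,\dots,\Phi(t)$.

The history determines the prices of period $t$. By (A2), all products are mispriced in that period under some $\theta$. By (A1), this $\theta$ and this history have joint probability at least $\gamma^{Nt}$. If on every continuation some product kept its price through period $\Phi(t)$, the regret would be at least $\gamma^{Nt+1}(\Phi(t)-t+1)>R$. This proves the claim.

Applying the claim $s$ times would use $sN$ further changes, which are not available. So the $s$-th iterate satisfies $\Phi^{(s)}(t)>n$.

Choose $K\ge1$ with $\gamma e^K\ge2K/\gamma$. Then $(\gamma e^K)^{Nt}\ge2KN/\gamma$ for all $N,t\ge1$. The function $y(t)=KNt+\log(1+R)$ therefore satisfies
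$$y(\Phi(t))\le y(t)+KNR\gamma^{-Nt-1}\le\tfrac12e^{y(t)}+\tfrac12Re^{KNt}\le e^{y(t)}.$$
Start from $n<y(\Phi^{(s)}(t))$ and take logarithms $s$ times. Since $y\ge1$, we obtain $L_s\le y(t)$. □

The proof of Lemma 2 uses three facts about the tail $S(j)=\mathbb P(W\ge j)$.

**Lemma 3.** *Let $\beta=2+N/\gamma$.*

1. *$S(j+l)\le S(j)S(l)$ for integers $j,l\ge0$.*
2. *$\mathbb E(W+y-r)^+\le\beta^yf$ for integers $y\ge0$.*
3. *$f\ge S(r+1)\ge\max\{\gamma^N,\ N^{-1}\gamma^{(x+2)/\gamma}\}$.*

*Proof of Lemma 3.* Convolution preserves log-concavity of nonnegative sequences without internal zeros (see Keilson and Gerber 1971). Hence the law of $W$ and its tail $S$ are log-concave. Part 1 follows because $S(0)=1$.

For $j\le N-1$, log-concavity gives
$$S(j)/S(j+1)\le S(N-1)/S(N)\le1+N/\gamma.$$
Thus $F(j)=\mathbb E(W-j)^+=\sum_{l>j}S(l)$ satisfies $F(j-1)=F(j)+S(j)\le\beta F(j)$. This proves part 2.

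For part 3, first note that $f\ge S(r+1)\ge S(N)\ge\gamma^N$. Let $j_0=\lfloor\mathbb EW\rfloor$. Then $S(j_0)\ge1/N$. This is trivial for $j_0=0$, and otherwise follows from $j_0\le\mathbb EW\le j_0-1+NS(j_0)$.

If $r+1\le j_0$, we are done. Otherwise put $w=(r+1-j_0)/(N-j_0)\in(0,1]$. Then
$$S(r+1)\ge S(j_0)^{1-w}S(N)^w\ge N^{-1}\gamma^{Nw}.$$
Finally, $Nw\le(x+2)/\gamma$ because $N-j_0\ge\gamma N$. □

*Proof of Lemma 2.* For the analysis, let the heuristic run forever and count losses only through period $n$. We take $t_0$ larger than a suitable constant.

**Step 1: estimation errors.** Let $Z_i$ be the total number of wrong estimates at reviews $i,i+1,\dots$. Given $\theta$ and the history up to the preceding review, the errors at review $j$ are independent across products. By (3), each has probability at most $\epsilon_j=2e^{-2\lambda t_j}$. For large $t_0$, we have $\sum_{j\ge i}\epsilon_j\le e^{-\lambda t_i}$.

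Hence $\mathbb EZ_0\le Ne^{-\lambda t_0}$. Also $\mathbb E[z^{Z_i}\mid\theta]\le\prod_{j\ge i}(1+z\epsilon_j)^N$ for $z\ge1$, so
$$\mathbb P(Z_i\ge y\mid\theta)\le z^{-y}\exp\big(zNe^{-\lambda t_i}\big). \tag{7}$$
The choice $z=e^{\lambda t_i}$ gives
$$\mathbb P(Z_i\ge y)\le e^{N-\lambda t_iy}. \tag{8}$$

The loss before review $\sigma$ is at most $Nt_\sigma$. Intervals that follow wrong estimates contribute at most $\sum_iN\epsilon_it_i\le CN$ in expectation. All other loss comes from waiting products.

Define the *balance* as the number of loose changes minus the number of pending products. Repricing leaves it unchanged, and $Q$ is its negative part. A change in one product's estimate lowers it by at most one. Such a change requires one of two consecutive estimates to be wrong, so at most $2Z_i$ of them occur after review $i$.

Say that the policy is in *stage $s$* when $s$ blocks are sealed. If $s\ge1$ and $Q\le\bar Q\le N$ throughout stage $s$, then the waiting loss in that stage is at most
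$$2A(L_s+N)\frac{\bar Q}{N+1-\bar Q}. \tag{9}$$
Indeed, waiting at review $i$ costs at most $\bar Qt_i$, it occurs only when (4) fails, and the $t_i$ double.

**Step 2: stages after the first.** Suppose block $s$ is opened at review $i$. The balance becomes $N-Q$. For any product to wait in stage $s-1$, we must have $2Z_i\ge N+1-Q$. Then $Z_i\ge1$, and (4) gives $t_iZ_i\ge A(L_s+N)/2$. Averaging the two bounds,
$$t_iZ_i\ge t_i/2+A(L_s+N)/4.$$
By (8) and $\lambda A=12$, the probability that this holds for some $i$ is at most
$$\sum_i e^{N-\lambda t_i/2-3(L_s+N)}\le Ce^{-2(L_s+N)}.$$

The waiting loss in stage $s-1$ is at most $2AN(L_{s-1}+N)$. This follows from (9) for $s\ge2$, and from $L_0=n$ for $s=1$. By (2), the expected waiting loss in all stages below $m$ is at most
$$C\sum_{s=1}^mN(e^{L_s}+N)e^{-2(L_s+N)}\le C.$$

**Step 3: the first stage.** Let $\hat W_i$ count the estimates different from $1$ at review $i$, so that $\hat W_i\le W+Z_i$. The balance at review $\sigma$ starts at $r-\hat W_\sigma$. Throughout stage $m$, therefore,
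$$Q\le Y:=\min\{N,(\hat W_\sigma+2Z_\sigma-r)^+\}\le(W+3Z_\sigma-r)^+.$$
If $m=0$, the waiting loss is at most $uY$. If $m\ge1$, then (9) bounds it by
$$C(u+1)\big(Y+N^2\,\mathbf 1\{Y>(1-\gamma/2)N\}\big).$$

The event in the indicator requires $Z_0\ge\gamma N/12$ or $W\ge r+1+l$, where $l=\lfloor(1-3\gamma/4)N\rfloor$. For large $t_0$, inequality (8) bounds the first probability by $e^{-N}\gamma^N\le e^{-N}f$. By Lemma 3, the second is at most $fS(l)$. Since $\mathbb EW\le(1-\gamma)N$, Hoeffding's inequality gives $S(l)\le Ce^{-cN}$.

Combining the steps so far, and using $Y\le N$ and $f\le N$, we obtain
$$\Delta^h\le C\big(N\,\mathbb Et_\sigma+uf+u\,\mathbb EY\big). \tag{10}$$

**Step 4: choice of parameters.** Let $t^*=\lceil C_1\log(2+N)\rceil$. Take $C_1\ge1/\lambda$ large enough that $2\beta^3Ne^{-\lambda t^*}\le1$, and that $C_1\log2$ exceeds the constant required of $t_0$. For a fixed $i$ with $t_i\ge t^*$, apply (7) with $z=2\beta^3$, followed by Lemma 3. Since $W$ is a function of $\theta$,
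$$\mathbb E(W+3Z_i-r)^+\le\sum_{y\ge0}e\,(2\beta^3)^{-y}\beta^{3y}f=2ef. \tag{11}$$

*Case 1: $v=u$.* Take $\sigma=0$ and $t_0=\lceil C_1\log(2+u)\rceil$. Then
$$\mathbb EY\le f+3\,\mathbb EZ_0\le f+3N/(2+u),$$
and (10) gives the claim.

*Case 2: $v<u$ and $x\le N^{2/3}$.* Here $v\ge N^{1/3}/2$, so $t^*\le C\log(2+v)$. Take $\sigma=0$ and $t_0=t^*$, and use (11) in (10).

*Case 3: $v<u$ and $x>N^{2/3}$.* Take $t_0=\lceil C_2\log(2+N/x)\rceil$ for a large constant $C_2\ge C_1$, so that $t_0\le C\log(2+v)$. If $\hat W_0\le r-x/2$, set $\sigma=0$. Otherwise let $\sigma$ be the first index $i$ with $t_i\ge t^*$.

Apply (7) with $z=e^{\lambda t_0}x/N\ge2^{\lambda C_2-1}$. For $C_2$ large enough,
$$\mathbb P(Z_0\ge x/4)\le z^{-x/4}e^x\le e^{-3x}\gamma^{3x/\gamma}\le\min\{e^{-x},f/N\}.$$
The last step uses Lemma 3, $x>1$, and $N^2<x^3\le e^{3x}$.

The event $\hat W_0>r-x/2$ requires $W>\mathbb EW+x/4$ or $Z_0>x/4$. Its probability is at most
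$$e^{-x^2/(8N)}+e^{-x}\le2e^{-N^{1/3}/8}.$$
Since $t_\sigma\le\max\{t_0,2t^*\}$, it follows that $\mathbb Et_\sigma\le t_0+C$.

By (11), this event contributes at most $2ef$ to $\mathbb EY$. On its complement, $Y>0$ requires $Z_0>x/4$, so the contribution is at most $N\cdot f/N=f$. Substituting in (10) completes the proof. □

*Proof of Corollaries 1 and 2.* When $r=0$ and $m\ge1$, we have $f\asymp N$ and $N\log2\le N\log(2+v)\le N+L_m$. This gives the pooled bound in Corollary 1.

Under quotas $m_a$, the prices of product $a$ form a randomized single-product policy, since the other products can be simulated. By Theorem 1 with $N=1$, the minimum regret is of order $\sum_aL_{m_a}$. The sequence $L_s$ is convex, because for each $s\geq1$ either $L_s=1$ or $L_{s-1}\ge2L_s$. So equal quotas minimize this sum. Part 2 of Corollary 1 follows from $\gamma^N\le f\le N$ and $v\le N$.

In Corollary 2, first let $\alpha\le\rho$. Then $x=0$, and
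$$\Delta_n^*/N\asymp uf/N+\log(2+\min\{u,N\}).$$
This is bounded if $u$ is bounded. If $u\to\infty$ along a subsequence, pass to a further subsequence on which $N$ is constant or tends to infinity. Then the first or the second term, respectively, diverges.

Now let $\alpha>\rho$. Then $v$ is bounded. The standard binomial tail bounds give
$$(N+1)^{-O(1)}e^{-N\mathrm{kl}(\alpha,\rho)}\le f/N\le e^{-N\mathrm{kl}(\alpha,\rho)}.$$
Both claims follow, because $L_m/N\le u\le L_m$ and $L_m=e^{L_{m+1}}$ for large $n$. □

*Proof of Theorem 2.* In this proof, implied constants may depend on $N$, $m$ and the demand model. For a fixed $\theta$, write $H=(N-W)I+J$. Fix $\epsilon\in(0,1)$.

**Lower bound.** It suffices to consider deterministic policies with regret $R=O(L_m)$. For large $n$, such a policy uses at most $N$ changes through period $\lfloor L_{m-1}/(2KN)\rfloor$. This follows from Lemma 1 if $m\ge2$, and from the budget if $m=1$.

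Let $\tau$ be the number of periods before the first change, with $\tau=n$ if there is none. Fix $\theta$ with $W\ge1$, and put $T=\lfloor(1-\epsilon)L_m/H\rfloor$.

On $\{\tau\le T\}$, define an alternative $\theta'$ as follows. Let $a$ be the lowest-numbered product repriced in period $\tau+1$. Let $\theta'_a$ be the first hypothesis under which it is then mispriced, and set all other coordinates to $2$. Let $E_{\theta'}$ be the event that $\tau\le T$ and this rule produces $\theta'$.

Under $\theta'$, on this event, the number of changes used plus the number of mispriced products is at least $N+1$. So some product remains mispriced as long as at most $N$ changes have been used. Since $T=o(L_{m-1})$,
$$\mathbb P_{\theta'}(E_{\theta'})=O(R/L_{m-1})=O(L_me^{-L_m}).$$

At most one coordinate of $\theta'$ equals $1$. At the launch prices, the log-likelihood ratio of $\theta$ to $\theta'$ is therefore a random walk whose drift under $\theta$ lies in $[0,H]$. By the strong law, its maximum through period $T$ is at most $(1-\epsilon/2)L_m$ with probability tending to one. A change of measure at time $\tau$ gives
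$$\mathbb P_\theta(E_{\theta'})\le o(1)+e^{(1-\epsilon/2)L_m}\,\mathbb P_{\theta'}(E_{\theta'})=o(1).$$
There are finitely many $\theta'$, so $\mathbb P_\theta(\tau\le T)\to0$. The regret under $\theta$ is thus at least $(1-o(1))gWT$.

**Upper bound.** Let $T_0=\lceil2L_m/J\rceil$. Let $\hat\theta$ be the current maximum likelihood vector, and let $\hat W$ count its coordinates equal to $2$.

Stop at the first $t\in[\sqrt{L_m},T_0]$ at which $\hat\theta$ has log-likelihood ratio at least $L_m$ against every vector that differs from it in more than $N-\hat W$ coordinates. On stopping, move the $\hat W$ products to $p_2^*$. If there is no such $t$, change nothing.

After period $T_0$, run phases $s=m,\dots,1$ of lengths $\lceil AL_s\rceil$. After each phase, post the optimal prices for its estimates. The one exception is that we skip the update after phase $m$ if it would bring the total number of changes above $N$. The policy uses at most $mN$ changes.

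Suppose the policy stops with more than $N-\hat W$ mistakes. Then the likelihood ratio of some vector to the true one has reached $e^{L_m}$. By the maximal inequality for nonnegative martingales, this has probability at most $2^Ne^{-L_m}$. Outside this event, correct estimates in phase $m$ are always implemented.

It follows that after each phase $s$, all prices are optimal except with probability $O(e^{-L_s})$. They are held for $O(L_{s-1})$ periods. The regret after phase $m$ is therefore $O(1)$.

By the strong law, with probability tending to one, $\hat\theta=\theta$ whenever the stopping rule is checked. If $W=0$, there is then no loss through phase $m$.

If $W\ge1$, every vector that differs from $\theta$ in more than $N-W$ coordinates has divergence at least $H$ per period, because $I\le J$. With probability tending to one, the policy therefore stops correctly by time $(1+\epsilon)L_m/H\le T_0$. Its loss through phase $m$ is then at most $gW(1+\epsilon)L_m/H$. The exceptional events contribute $o(L_m)$, since phase $m$ ends by time $O(L_m)$.

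Averaging both bounds over $\theta$ and letting $\epsilon\to0$ proves the limit. Finally,
$$\mathbb E\frac W{N-W+1}=\sum_{w=1}^N\binom N{w-1}\rho^w(1-\rho)^{N-w}=\frac{\rho(1-\rho^N)}{1-\rho},$$
which gives the formula for $I=J$. □

*Proof of Theorem 3.* Put $d=M-j(N-1)$, so that $d\ge j$.

**Upper bound.** Under $h'$, we have $b_a\le d_a-j+1$, so every $d_a$ is at least $j$. The total number of changes is at most
$$\sum_ab_a+(j-1)N=d_1-d_{N+1}+jN\le M.$$
By (2) and (3), the conditional regret of product $a$ given $d_a$ is at most
$$(A+1)\Big(L_{d_a}+\sum_{s=1}^{s^*}L_{s-1}e^{-2L_s}\Big)\le CL_{d_a}.$$

We next bound $L_{d_{a+1}}$, conditionally on $d_a$. Note that $d_a$ depends only on earlier products.

- If $b_a=0$, then $L_{d_{a+1}}\le L_{d_a}/2+1$. This case occurs whenever $\theta_a=1$ and all estimates are correct. By (2), its probability is at least $\gamma(1-2/e)\ge\gamma/4$.
- If $b_a=1$, then $L_{d_{a+1}}=L_{d_a}$.
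- If $b_a\ge2$, the last early change follows a phase with index at most $d_a-b_a+1=d_{a+1}$. That phase or the preceding one had a wrong estimate. Hence $L_{d_{a+1}}\le L_{s-1}$ for some phase $s$ with a wrong estimate. This case contributes at most $\sum_{s\le s^*}L_{s-1}e^{-2L_s}\le2$ in expectation.

Thus $\mathbb EL_{d_{a+1}}\le(1-\gamma/8)\mathbb EL_{d_a}+3$. Summing gives $\sum_a\mathbb EL_{d_a}\le C(L_d+N)$, as required.

**Lower bound.** By (1), it suffices to rule out a deterministic policy $\pi$ with regret $R\le\gamma^2\epsilon L_d$, where $\epsilon=\epsilon(\gamma)$ is small. For such a policy, (1) gives $1\le N\le\epsilon L_d\le\epsilon L_j$.

Put $b=d-j+1$. Let $n'=n$ if $j=1$, and $n'=\lfloor L_{j-1}/(2KN)\rfloor$ if $j\ge2$. We first establish the following statement.

> $(*)$ If product $1$ changes price more than $b$ times through period $n'$, then some other product keeps its launch price for at least $n'/2$ periods.

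For $j=1$, this holds because $M=b+N-1$. For $j\ge2$ and small $\epsilon$,
$$n'\ge L_{j-1}/L_j\ge\sqrt{L_{j-1}},\qquad N\delta\le\epsilon L_{j-1}/L_j\le n'/2.$$
All products are therefore launched by period $n'/2$. By Lemma 1 with $s=j-1$, at most $M-(j-1)N=b+N-1$ changes are used through period $n'$. This proves $(*)$.

Define a modified law $\mathbb P'$. Draw $\theta_1$ from its prior. For $a\ge2$, choose $\theta_a$ at launch to be the first hypothesis under which the product is mispriced. On every outcome, $\mathbb P'\le\gamma^{-(N-1)}\mathbb P$. So the expected total loss of $\pi$ under $\mathbb P'$ is at most $\gamma^{-(N-1)}R$.

Now construct a policy for product $1$ alone, with horizon $n'$ and budget $b$. It simulates the other products under $\mathbb P'$ and copies $\pi$. If $\pi$ asks for change number $b+1$, it freezes its price instead.

Freezing costs at most $n'$. By $(*)$, on that event the other products lose at least $\gamma n'/2$ under $\pi$. The new policy therefore has regret at most $R'=2\gamma^{-N}R$.

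Fix the random numbers of the simulation so that the resulting deterministic policy also has regret at most $R'$. In the first $\min\{\delta,n'\}$ periods, no other product is on sale. Within those periods, this policy agrees with $\pi$ up to and including the first change.

Let $L'_s$ denote the truncated iterated logarithms of $n'$. Since $n'\ge\sqrt{L_{j-1}}$, we have $L'_1\ge L_j/2$. The inequality $\max\{1,\log(y/2)\}\ge\frac12\max\{1,\log y\}$ then gives $L'_b\ge L_d/2$. Also, for small $\epsilon$,
$$\log(1+R')\le N\log(1/\gamma)+2R\le L_d/4.$$

Apply Lemma 1 to this single product with $s=b$. It shows that no change occurs before period $L_d/(4K)$. Since $L_d/(4K)\le\min\{\delta,n'\}$, the same is true of product $1$ under $\pi$.

That product is mispriced at launch with probability at least $\gamma$. Hence
$$R\ge\gamma^2\Big(\frac{L_d}{4K}-1\Big)\ge\gamma^2\Big(\frac1{4K}-\epsilon\Big)L_d.$$
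This contradicts $R\le\gamma^2\epsilon L_d$ when $\epsilon<1/(8K)$. □
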